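# Precise Privacy in State Estimation: A Short Proof Without Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stabilizable linear time-invariant Gaussian system with positive definite joint noise covariance, Hu, Liu, Shang, and Shu determined the directions in which an eavesdropper's mean-square error (MSE) tends to infinity. These are the directions whose unstable component is not in the eavesdropper's observable subspace. This paper gives an elementary proof of their theorem with no added assumption. Boundedness follows from an estimator that uses a fixed number of recent measurements. Divergence follows from the Cauchy–Schwarz inequality, applied to the time shifts of one noise burst that the eavesdropper cannot see. The proof also shows that the directional MSE is either bounded or grows at least linearly. A matching upper bound determines its order of growth.

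**Index Terms:** State estimation, eavesdropping, observability, functional detectability.

## I. Introduction

In a networked system, measurements sent to a legitimate estimator may also reach an eavesdropper. If the plant is unstable, a natural goal is to make the eavesdropper's mean-square error (MSE) diverge. This has been pursued by withholding packets [1] and by encrypting part of each measurement [2]. A divergent total MSE, however, may leave individual variables exposed.

Hu, Liu, Shang, and Shu [3] therefore introduced *precise privacy*, which requires divergence along a prescribed direction. Their main result, [3, Theorem 3], characterizes the protected directions. Their proof performs an observability decomposition and applies the convergence theory of the Kalman filter to a reduced Riccati recursion. It bounds the remaining covariance block from below by lifting the recursion over several steps and using monotonicity [3, Lemma 1]. It then analyzes powers of Jordan blocks [3, Lemma 2], and it treats full encryption separately [3, Proposition 4]. We know of no other proof of the theorem in this form.

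The criterion has older deterministic relatives. The exposed directions are the functionally detectable ones of observer theory [4], [5]. A continuous-time dual is the description of the initial states with finite linear-quadratic cost by the output-stabilizable subspace [6]. Riccati algebra is also avoided in [7], which studies stability of the Kalman filter by optimization.

The present proof combines two familiar ideas. The first, comparison with a finite-window estimator, is classical [8], [9]. The second is to bound a variance through a perturbation that leaves the data unchanged, as in arguments of Cramér–Rao type [10]. Our perturbation cancels its own effect at the sensor, like a covert attack [11]. The contributions are as follows.

- We prove [3, Theorem 3] directly, with a linear lower bound in the divergent case (Theorem 1). The proof uses no Riccati equation, observability decomposition, or Jordan asymptotics. Correlated noise and full encryption need no separate treatment.
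- We show that the inequality obtained in the proof gives the exact order of growth in every protected direction (Proposition 1).
- We deduce the criterion for divergence of the total MSE, [3, Theorem 2], as a special case (Corollary 1).

**Notations:** $\mathrm R(\cdot)$, $\mathrm N(\cdot)$, $\rho(\cdot)$, and $\lambda_{\min}(\cdot)$ stand for range, null space, spectral radius, and least eigenvalue. The norm $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. Semicolons stack blocks vertically, and $e_j$ is the $j$-th coordinate vector. The superscript $\mathrm T$ means transposition without conjugation, also for complex vectors.

## II. Problem Formulation

### A. System Description

The model is that of [3]:

$$
x(k+1)=Ax(k)+Bw(k),\qquad z(k)=Cx(k)+v(k), \tag{1}
$$

where $x(k)\in\mathbb R^n$, $z(k)\in\mathbb R^m$, $\rho(A)\ge1$, and $(A,B)$ is stabilizable. Write $\xi(k)\triangleq[w(k);v(k)]$. The vectors $x(0),\xi(0),\xi(1),\dots$ are independent, Gaussian, and of mean zero. The covariance of $x(0)$ is any $P(0)\ge0$, and that of each $\xi(k)$ is

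$$
W\triangleq\begin{bmatrix}Q&S\\S^{\mathrm T}&R\end{bmatrix}>0 .
$$

Detectability of $(C,A)$ is also assumed in [3], but will not be needed.

Choose coordinates that list the reachable subspace first and, within it, begin with the modes of modulus at least one. By stabilizability, all other modes are stable. Thus

$$
A=\begin{bmatrix}A_{\mathrm u}&A_{\mathrm{us}}\\0&A_{\mathrm s}\end{bmatrix},\qquad
B=\begin{bmatrix}B_{\mathrm u}\\B_{\mathrm s}\end{bmatrix},\qquad
C=\begin{bmatrix}C_{\mathrm u}&C_{\mathrm s}\end{bmatrix}, \tag{2}
$$

with the following properties:

- every eigenvalue of $A_{\mathrm u}\in\mathbb R^{n_{\mathrm u}\times n_{\mathrm u}}$ has modulus at least one, and $\rho(A_{\mathrm s})<1$;
- every vector $[b;0]$ with $b\in\mathbb R^{n_{\mathrm u}}$ can be reached from the origin in $n$ steps.

The stable block may be empty. The standing form [3, eq. (3)] is an instance of (2), with its two stable blocks merged into $A_{\mathrm s}$. Vectors are partitioned accordingly, as in $x=[x_{\mathrm u};x_{\mathrm s}]$.

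### B. Problems of Interest

The eavesdropper receives the unencrypted signal $y(k)=L_{\mathrm e}z(k)$. Here $L_{\mathrm e}$ is any fixed real matrix with $m$ columns, and $L_{\mathrm e}=0$ represents full encryption. For a direction $\varphi=[\varphi_{\mathrm u};\varphi_{\mathrm s}]\in\mathbb R^n$, put

$$
\tilde x(k)\triangleq x(k)-\mathrm E[x(k)\mid y(0),\dots,y(k-1)],\qquad
V(\varphi,k)\triangleq\mathrm E\big[|\varphi^{\mathrm T}\tilde x(k)|^2\big].
$$

For jointly Gaussian variables of mean zero, the conditional mean is the best linear estimate. Hence

$$
V(\varphi,k)=\min_{g_0,\dots,g_{k-1}}\mathrm E\Big[\Big|\varphi^{\mathrm T}x(k)-\sum_{t=0}^{k-1}g_t^{\mathrm T}y(t)\Big|^2\Big], \tag{3}
$$

and the minimum is attained. No other fact from estimation theory is used.

In [3], *$\varphi$-precise privacy* requires $V(\varphi,k)\to\infty$, and *coarse privacy* requires $\mathrm E[\|\tilde x(k)\|^2]\to\infty$. The problem is to decide when these limits hold. Both notions also require that the legitimate user lose no accuracy. That separate requirement is addressed in [3, Theorem 1] and plays no role here.

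## III. Precise Privacy

### A. A necessary and sufficient condition

Define the observability matrix of the unstable block and the associated hidden subspace by

$$
\mathfrak O\triangleq\big[L_{\mathrm e}C_{\mathrm u};\,L_{\mathrm e}C_{\mathrm u}A_{\mathrm u};\,\cdots;\,L_{\mathrm e}C_{\mathrm u}A_{\mathrm u}^{n_{\mathrm u}-1}\big],\qquad
\mathbb H\triangleq\{[b;0]\in\mathbb C^n:\mathfrak Ob=0\}.
$$

By the Cayley–Hamilton theorem, $\mathrm N(\mathfrak O)$ is invariant under $A_{\mathrm u}$. Together with $\mathrm R(\mathfrak O^{\mathrm T})=\mathrm N(\mathfrak O)^\perp$, this gives

$$
A\mathbb H\subseteq\mathbb H,\qquad L_{\mathrm e}C\,\mathbb H=\{0\},\qquad
\varphi_{\mathrm u}\in\mathrm R(\mathfrak O^{\mathrm T})\iff\varphi^{\mathrm T}\mathbb H=\{0\}. \tag{4}
$$

**Theorem 1.** *Under the assumptions of Section II, $\lim_{k\to\infty}V(\varphi,k)=\infty$ if and only if $\varphi_{\mathrm u}\notin\mathrm R(\mathfrak O^{\mathrm T})$. More precisely:*

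1. *if $\varphi_{\mathrm u}\in\mathrm R(\mathfrak O^{\mathrm T})$, then $\sup_kV(\varphi,k)<\infty$;*
2. *otherwise, there is $c>0$ such that $V(\varphi,k)\ge c\,(k-n+1)$ for all $k\ge n$.*

*Proof.* **Necessity (statement 1).** Let $\varphi_{\mathrm u}\in\mathrm R(\mathfrak O^{\mathrm T})$. The row $\varphi_{\mathrm u}^{\mathrm T}$ vanishes on the invariant subspace $\mathrm N(\mathfrak O)$, and therefore so does $\varphi_{\mathrm u}^{\mathrm T}A_{\mathrm u}^{n_{\mathrm u}}$. Thus $\varphi_{\mathrm u}^{\mathrm T}A_{\mathrm u}^{n_{\mathrm u}}=h^{\mathrm T}\mathfrak O$ for some real vector $h$.

Put $\zeta(k)\triangleq[x_{\mathrm s}(k);\xi(k);\cdots;\xi(k+n_{\mathrm u}-1)]$. Its second moments are bounded in $k$, because $x_{\mathrm s}(k+1)=A_{\mathrm s}x_{\mathrm s}(k)+B_{\mathrm s}w(k)$ and $\rho(A_{\mathrm s})<1$. Running (1) for $n_{\mathrm u}$ steps gives

$$
\begin{aligned}
Y(k)\triangleq[y(k);\cdots;y(k+n_{\mathrm u}-1)]&=\mathfrak O\,x_{\mathrm u}(k)+F\zeta(k),\\
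\varphi^{\mathrm T}x(k+n_{\mathrm u})&=\varphi_{\mathrm u}^{\mathrm T}A_{\mathrm u}^{n_{\mathrm u}}x_{\mathrm u}(k)+f^{\mathrm T}\zeta(k),
\end{aligned}
$$

where $F$ and $f$ do not depend on $k$. The estimate $h^{\mathrm T}Y(k)$ of $\varphi^{\mathrm T}x(k+n_{\mathrm u})$ therefore has error $(f^{\mathrm T}-h^{\mathrm T}F)\zeta(k)$. By (3), $V(\varphi,k)$ is bounded.

**Sufficiency (statement 2).** Fix $k\ge n$ and optimal weights $g_t$ in (3). Substituting (1) expresses the error as a linear form in the initial state and the noise:

$$
\varphi^{\mathrm T}x(k)-\sum_{t=0}^{k-1}g_t^{\mathrm T}y(t)=p^{\mathrm T}x(0)+\sum_{t=0}^{k-1}a_t^{\mathrm T}\xi(t). \tag{5}
$$

By independence,

$$
V(\varphi,k)\ge\lambda_{\min}(W)\sum_{t=0}^{k-1}\|a_t\|^2. \tag{6}
$$

Identity (5) is algebraic, so it holds for all real or complex values of $x(0)$ and $\xi(t)$. We evaluate it on noise that produces $y\equiv0$.

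Let $\beta\in\mathbb H$ be nonzero. Its real and imaginary parts are reachable, so some complex inputs $w_0,\dots,w_{n-1}$ generate a state path $x_0=0,x_1,\dots,x_n=\beta$. Define a noise burst and its energy by

$$
u_t\triangleq[w_t;-Cx_t]\quad(0\le t<n),\qquad \eta\triangleq\sum_{t=0}^{n-1}\|u_t\|^2>0 .
$$

These do not depend on $k$ or $\varphi$.

Given $0\le i\le k-n$, start the burst at time $s=k-n-i$. That is, take $x(0)=0$, $\xi(s+t)=u_t$ for $0\le t<n$, and $\xi=0$ at all other times. Before the burst, all signals vanish. During it, $v$ cancels $Cx$. After it, the state runs through $\beta,A\beta,\dots$, which lie in $\mathbb H$. Hence $y\equiv0$ and $x(k)=A^i\beta$. By (5) and the Cauchy–Schwarz inequality,

$$
|\varphi^{\mathrm T}A^i\beta|^2=\Big|\sum_{t=0}^{n-1}a_{s+t}^{\mathrm T}u_t\Big|^2\le\eta\sum_{t=0}^{n-1}\|a_{s+t}\|^2 .
$$

Sum over $i$. Each $a_t$ occurs at most $n$ times, so (6) yields

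$$
V(\varphi,k)\ge\frac{\lambda_{\min}(W)}{n\eta}\sum_{i=0}^{k-n}|\varphi^{\mathrm T}A^i\beta|^2. \tag{7}
$$

Now let $\varphi_{\mathrm u}\notin\mathrm R(\mathfrak O^{\mathrm T})$. Take a basis of the complex space $\mathbb H$ in which $A|_{\mathbb H}$ is upper triangular. By (4), there is a first basis vector $\beta$ with $\varphi^{\mathrm T}\beta\ne0$. Its diagonal entry $\lambda$ is an eigenvalue of $A_{\mathrm u}$, so $|\lambda|\ge1$. By triangularity, $A^i\beta-\lambda^i\beta$ is a combination of earlier basis vectors, all of which $\varphi^{\mathrm T}$ annihilates. Therefore

$$
|\varphi^{\mathrm T}A^i\beta|=|\lambda|^i\,|\varphi^{\mathrm T}\beta|\ge|\varphi^{\mathrm T}\beta|\qquad(i\ge0),
$$

and (7) gives statement 2 with $c=\lambda_{\min}(W)|\varphi^{\mathrm T}\beta|^2/(n\eta)$. ∎

*Remark 1.* Inequality (7) is a directional counterpart of [3, Lemma 1], which bounds one diagonal block of the error covariance. Because (7) bounds $V(\varphi,k)$ itself, no cross terms between hidden and observable coordinates arise.

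*Remark 2.* In the bounded case, the Riccati theory invoked in [3] also gives convergence of $V(\varphi,k)$. Convergence is not part of the statement of [3, Theorem 3] and is not claimed here.

### B. The order of growth

Taken over a basis of $\mathbb H$, inequality (7) is sharp up to constants.

**Proposition 1.** *Under the assumptions of Section II, let $\beta_1,\dots,\beta_d$ be a basis of $\mathbb H$, and put*

$$
G(\varphi,k)\triangleq\sum_{j=1}^d\sum_{i=0}^{k-n}|\varphi^{\mathrm T}A^i\beta_j|^2 .
$$

*There are $c_1,c_2>0$ such that, for all $\varphi\in\mathbb R^n$ and $k\ge n$,*

$$
c_1G(\varphi,k)\le V(\varphi,k)\le c_2\big(\|\varphi\|^2+G(\varphi,k)\big).
$$

*Proof.* See Appendix A. ∎

## IV. Coarse Privacy

The total MSE equals $\sum_{j=1}^nV(e_j,k)$. Consequently, [3, Theorem 2], which is proved there by a separate Riccati argument, follows from Theorem 1.

**Corollary 1.** *Under the assumptions of Section II, $\mathrm E[\|\tilde x(k)\|^2]$ is bounded if $(L_{\mathrm e}C,A)$ is detectable. Otherwise it tends to infinity at least linearly.*

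*Proof.* See Appendix B. ∎

*Remark 3.* Suppose $\mathbb H$ contains a generalized eigenvector $\beta$ of order $r$ for an eigenvalue $\lambda$. Then $\|A^i\beta\|$ has order $i^{r-1}|\lambda|^i$. Summing (7) over $\varphi=e_1,\dots,e_n$ bounds the total MSE from below, for $k\ge n$, by a positive multiple of $|\lambda|^{2k}k^{2r-2}$ if $|\lambda|>1$, and of $k^{2r-1}$ if $|\lambda|=1$. These are the rates found in [3, Proposition 2].

## V. Example

One axis of the target tracking system in [3, Section V-B] can be analyzed by hand. The state consists of position, velocity, and acceleration, with

$$
A=\begin{bmatrix}1&\Delta&\Delta^2/2\\0&1&\Delta\\0&0&1\end{bmatrix},\qquad B=I,\qquad C=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},\qquad \Delta>0 .
$$

Here $A_{\mathrm u}=A$, and $A^i$ is obtained by replacing $\Delta$ with $i\Delta$. For any $W>0$ and $P(0)\ge0$, Proposition 1 gives the following orders for the eavesdropper's MSE.

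| Encrypted measurement | $\mathbb H$ | Position | Velocity | Acceleration |
|---|---|---|---|---|
| Acceleration | $\{0\}$ | bounded | bounded | bounded |
| Position | $\mathrm{Span}(e_1,e_2)$ | $k^3$ | $k$ | bounded |
| Both | $\mathbb C^3$ | $k^5$ | $k^3$ | $k$ |

The second row shows why the proof of Theorem 1 uses a triangular basis. The velocity direction $\varphi=e_2$ annihilates every eigenvector of $A$, yet it is protected. The proof selects $\beta=e_2$, for which $\varphi^{\mathrm T}A^i\beta=1$ for all $i$.

## VI. Conclusion

The precise privacy criterion of [3] was derived from linearity of the optimal estimate and elementary linear algebra. If a direction annihilates the hidden subspace, a fixed window of measurements estimates it with bounded MSE. If it does not, an invisible noise burst has a lasting effect on it, and the contributions of bursts at different times accumulate. The same inequality yields the coarse privacy criterion and, with a matching upper bound, the order of divergence.

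## Appendix

Neither proof below is used in Theorem 1. Both rely on the Hautus test [12], by which the following are equivalent for a real pair $(H,M)$:

- the pair is detectable, that is, $\rho(M-KH)<1$ for some real $K$;
- no complex vector $\beta\ne0$ satisfies $H\beta=0$ and $M\beta=\lambda\beta$ with $|\lambda|\ge1$.

Both also use the implication

$$
|\lambda|\ge1,\quad A\beta-\lambda\beta\in\mathbb H,\quad L_{\mathrm e}C\beta=0\quad\Longrightarrow\quad\beta\in\mathbb H. \tag{8}
$$

To verify it, note that the hypotheses give $A_{\mathrm s}\beta_{\mathrm s}=\lambda\beta_{\mathrm s}$, so $\beta_{\mathrm s}=0$. They also give $A^i\beta-\lambda^i\beta\in\mathbb H$, so $L_{\mathrm e}CA^i\beta=0$ for all $i\ge0$. Hence $\mathfrak O\beta_{\mathrm u}=0$.

### A. The proof of Proposition 1

Inequality (7) holds for every $\varphi$. Applying it to each $\beta_j$ and averaging gives the lower bound, which is trivial if $d=0$.

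For the upper bound, note that $\mathbb H$ has a real basis. By (4), $A$ and $L_{\mathrm e}C$ induce a real pair on the quotient by $\mathbb H$, and by (8) this pair is detectable. Lift a stabilizing gain for it to a real matrix $K$. Then $\Phi\triangleq A-KL_{\mathrm e}C$ agrees with $A$ on $\mathbb H$ and is stable on the quotient.

Let $\Pi$ be the spectral projector of $\Phi$ for the eigenvalues of modulus at least one. Its range is $\mathbb H$, so

$$
\Phi^i=A^i\Pi+\Phi^i(I-\Pi),\qquad \sum_{i=0}^\infty\|\Phi^i(I-\Pi)\|^2<\infty. \tag{9}
$$

Consider the observer $\bar x(k+1)=\Phi\bar x(k)+Ky(k)$ with $\bar x(0)=0$. Its error $\varepsilon=x-\bar x$ satisfies

$$
\varepsilon(k+1)=\Phi\varepsilon(k)+Bw(k)-KL_{\mathrm e}v(k),\qquad\varepsilon(0)=x(0).
$$

By (3) and independence, there are constants $c_3,c_4$, independent of $\varphi$ and $k$, such that

$$
V(\varphi,k)\le c_3\sum_{i=0}^{k}\|\varphi^{\mathrm T}\Phi^i\|^2\le c_4\Big(\|\varphi\|^2+\sum_{i=0}^{k-n}\|\varphi^{\mathrm T}\Phi^i\|^2\Big).
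$$

The second step uses $\|\varphi^{\mathrm T}\Phi^{i+n}\|\le\|\varphi^{\mathrm T}\Phi^i\|\,\|\Phi^n\|$.

Now insert (9). The stable terms contribute at most a constant times $\|\varphi\|^2$. The columns of $\Pi$ are fixed combinations of $\beta_1,\dots,\beta_d$, so $\sum_{i=0}^{k-n}\|\varphi^{\mathrm T}A^i\Pi\|^2$ is at most a constant times $G(\varphi,k)$. ∎

### B. The proof of Corollary 1

Apply Theorem 1 and (4) to $e_1,\dots,e_n$. The total MSE is bounded if $\mathbb H=\{0\}$ and grows at least linearly otherwise.

If $\mathbb H\ne\{0\}$, it contains an eigenvector of $A$. This vector is annihilated by $L_{\mathrm e}C$ and its eigenvalue has modulus at least one, so $(L_{\mathrm e}C,A)$ is not detectable. Conversely, if the pair is not detectable, the Hautus test supplies such an eigenvector, and (8) places it in $\mathbb H$. ∎
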